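# A Short Proof of the Kanzow–Fukushima Theorem on Semismooth Methods for Second-Order Cone Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Fukushima studied a nonsmooth Newton method for second-order cone programs with linear equality constraints and a twice continuously differentiable objective. Under a family of second-order and rank conditions, and without strict complementarity, they proved local superlinear convergence, which is quadratic when the Hessian is locally Lipschitz continuous. We give a short proof of this theorem that never computes a Jacobian of the projection onto the cone. Differentiating the complementarity relation yields one matrix identity, and nonsingularity of the Newton matrices follows from it without case distinctions. The same argument covers linear programs over second-order cones and the whole Clarke generalized Jacobian.

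**Key Words:** Second-order cone program, nonsmooth Newton method, arrow matrix, generalized Jacobian, quadratic convergence

## 1 Introduction

This paper concerns the second-order cone program (SOCP)

$$\min\ f(x)\quad\text{s.t.}\quad Ax=b,\ \ x\in\mathcal K,$$

with $f:\mathbb R^n\to\mathbb R$ twice continuously differentiable, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The program is called linear if $f(x)=c^Tx$. The cone is $\mathcal K=\mathcal K_1\times\cdots\times\mathcal K_r$, where

$$\mathcal K_i:=\{(v_0,\bar v)\in\mathbb R\times\mathbb R^{n_i-1}\mid v_0\ge\|\bar v\|\},\qquad n_1+\cdots+n_r=n .$$

Kanzow and Fukushima [10] write the optimality conditions as an equation involving the projection onto $\mathcal K$, and solve it by the nonsmooth Newton method of [15, 16]. Their main result [10, Theorems 3.7 and 3.8] gives nonsingularity of the Newton matrices and fast local convergence. It assumes a second-order condition and a rank condition for every way of subdividing the blocks at which strict complementarity fails. Their proof computes the B-subdifferential of the projection, diagonalizes its elements, and sorts the eigenvectors according to twelve classes of blocks. The linear program receives a second argument [10, Theorems 4.3 and 4.4]. The report [10] was followed by the article [9]; our theorem numbers refer to the report.

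Closely related results concern Clarke's generalized Jacobian. Its elements are nonsingular under constraint nondegeneracy and the strong second-order sufficient condition, as shown by Sun [17] for semidefinite programs and by Wang and Zhang [19] for SOCPs. Chan and Sun [4] and Kong, Tunçel and Xiu [12] characterize nonsingularity for linear semidefinite and symmetric cone programs, respectively. All the proofs known to us rely on an explicit description of the derivatives of the projection, of the kind given in [8, 10, 11].

Our aim is to remove that step. Let $X$ and $\Lambda$ be the arrow matrices of the primal and dual solutions. Every generalized Jacobian $V$ of the projection at the relevant point satisfies

$$\Lambda V=X(I-V),$$

simply by the product rule. The hypotheses of [10] turn out to be equivalent to two conditions involving $X$ and $\Lambda$, and a few lines of linear algebra then give nonsingularity. We also prove the approximation estimate and the convergence statement, so that no result of [10] and no semismoothness theorem is used.

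The ingredients have precedents. The identity is a form of the linearized complementarity equation of interior-point methods [1]. Equations of this type are solved in [7, 18] to obtain derivative formulas, whereas we use the equation without solving it. The symmetry and eigenvalue bounds for $V$ appear in [13], and the sign argument in Proposition 3.2 is the usual one, found in [10, 17]. The special role of two extreme elements of the B-subdifferential is known from [4]. Our contribution is the shorter proof that results from combining these ideas.

Section 2 contains two lemmas on the projection. Section 3 proves the main theorem, Section 4 deduces the linear case, and Section 5 concludes.

We write $\operatorname{ran}$ and $\ker$ for range and null space, and $\preceq$ for the semidefinite order. For a locally Lipschitz mapping $G$, the B-subdifferential $\partial_BG(z)$ is the set of limits of Jacobians $G'(z^k)$ taken at differentiability points $z^k\to z$. Its convex hull $\partial G(z)$ is Clarke's generalized Jacobian. The arrow matrix of $v=(v_0,\bar v)$ is

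$$\operatorname{Arw}(v):=\begin{pmatrix}v_0&\bar v^T\\ \bar v&v_0I\end{pmatrix},$$

and for $v=(v_1,\dots,v_r)\in\mathbb R^n$ we let $\operatorname{Arw}(v)$ be block diagonal with blocks $\operatorname{Arw}(v_i)$. Note that $\operatorname{Arw}(u)v=\operatorname{Arw}(v)u$.

## 2 The Projection Mapping onto the Cone

Let $P$ denote the Euclidean projection onto $\mathcal K$; it acts block by block. We use two classical facts about projections onto closed convex cones [14]. First, $P$ is nonexpansive and is the gradient of the convex function $s\mapsto\max_{x\in\mathcal K}\{s^Tx-\frac12\|x\|^2\}$. Second, since $\mathcal K$ is self-dual, Moreau's decomposition reads

$$x=P(x-\lambda)\iff x\in\mathcal K,\ \ \lambda\in\mathcal K,\ \ x^T\lambda=0. \tag{1}$$

The first lemma contains everything about the derivatives of $P$ that is needed for nonsingularity.

**Lemma 2.1** *Let $s\in\mathbb R^n$, $X:=\operatorname{Arw}(P(s))$ and $\Lambda:=\operatorname{Arw}(P(s)-s)$. Then every $V\in\partial P(s)$ satisfies*

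$$V=V^T,\qquad 0\preceq V\preceq I,\qquad \Lambda V=X(I-V). \tag{2}$$

**Proof.** Let $x$ and $\lambda$ be corresponding blocks of $P(s)$ and $P(s)-s$. By (1), they are orthogonal members of a second-order cone, so

$$\|x_0\bar\lambda+\lambda_0\bar x\|^2\le 2x_0^2\lambda_0^2+2x_0\lambda_0\,\bar x^T\bar\lambda=2x_0\lambda_0\,x^T\lambda=0 .$$

Thus $\operatorname{Arw}(x)\lambda=(x^T\lambda,\ x_0\bar\lambda+\lambda_0\bar x)=0$. In other words,

$$\operatorname{Arw}(P(s))\,(P(s)-s)=0\qquad\text{for all }s .$$

If $V=P'(s)$ exists, the product rule gives $\Lambda V+X(V-I)=0$. Moreover, $V$ is then the Hessian of a convex function with nonexpansive gradient, so it is symmetric with $0\preceq V\preceq I$. The conditions (2) are closed in $(s,V)$ and convex in $V$, so they extend to all of $\partial P(s)$. $\square$

The second lemma is the estimate behind the known strong semismoothness of $P$ [5, 8]. We prove it by the standard argument for piecewise smooth mappings (cf. [6]), together with homogeneity at the vertex (cf. [2]).

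**Lemma 2.2** *For fixed $s$ and $t\to s$, uniformly in $V\in\partial P(t)$,*

$$P(t)-P(s)-V(t-s)=O(\|t-s\|^2).$$

**Proof.** The bound survives limits and convex combinations. We may therefore assume that $V=P'(t)$ exists, that $\mathcal K$ is a single cone, and that $t\ne s$. If $s=0$, the left-hand side vanishes, because $P(\tau t)=\tau P(t)$ for $\tau\ge0$.

Let $s\neq0$. The closed sets $C_1:=\mathcal K$, $C_2:=-\mathcal K$ and $C_3:=\{t\mid |t_0|\le\|\bar t\|\}$ cover the space. On $C_j\setminus\{0\}$ the projection equals $G_j$, where

$$G_1(t):=t,\qquad G_2(t):=0,\qquad G_3(t):=\tfrac12(\|\bar t\|+t_0)\big(1,\ \bar t/\|\bar t\|\big).$$

This follows from (1), since $G_3(t)-t=\frac12(\|\bar t\|-t_0)(1,-\bar t/\|\bar t\|)$.

Take a ball around $s$ that excludes $0$ and meets only those $C_j$ that contain $s$. If it is small enough, the corresponding $G_j$ have bounded second derivatives on it, because $s\in C_3$ forces $\bar s\ne0$. For $t$ in this ball, some $C_j$ contains a sequence of points of the segment $[s,t)$ converging to $t$. This $C_j$ contains both $t$ and $s$. Hence

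$$P(t)=G_j(t),\qquad P(s)=G_j(s),\qquad P'(t)(t-s)=G_j'(t)(t-s),$$

and Taylor's formula for $G_j$ gives the bound. $\square$

## 3 Nonlinear Second-Order Cone Programs

A KKT point of the SOCP is a triple $z=(x,\mu,\lambda)$ with $\nabla f(x)=A^T\mu+\lambda$, $Ax=b$, $x,\lambda\in\mathcal K$ and $x^T\lambda=0$. By (1), these are exactly the zeros of

$$M(z):=\begin{pmatrix}\nabla f(x)-A^T\mu-\lambda\\ Ax-b\\ x-P(x-\lambda)\end{pmatrix}.$$

We study the iteration

$$z^{k+1}:=z^k-W_k^{-1}M(z^k),\qquad W_k\in\partial M(z^k), \tag{3}$$

which includes the method of [10], where $W_k\in\partial_BM(z^k)$.

The mapping $M$ is differentiable at $z$ exactly when $P$ is differentiable at $x-\lambda$. Taking limits and convex combinations, we see that every element of $\partial M(z)$ has the form

$$W=\begin{pmatrix}H&-A^T&-I\\ A&0&0\\ I-V&0&V\end{pmatrix} \tag{4}$$

with $H=\nabla^2f(x)$ and $V\in\partial P(x-\lambda)$.

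**Theorem 3.1** *Let $z^*$ be a KKT point. As $z\to z^*$, uniformly in $W\in\partial M(z)$,*

$$M(z)-W(z-z^*)=o(\|z-z^*\|).$$

*If $\nabla^2f$ is locally Lipschitz continuous, the left-hand side is $O(\|z-z^*\|^2)$.*

**Proof.** Subtract $M(z^*)=0$. The first block becomes $\nabla f(x)-\nabla f(x^*)-\nabla^2f(x)(x-x^*)$, which has the stated order. The second block vanishes. The third is, up to sign, the expression in Lemma 2.2 with $t=x-\lambda$ and $s=x^*-\lambda^*$. $\square$

The next result is the core of the proof.

**Proposition 3.2** *Let $H,X,\Lambda\in\mathbb R^{n\times n}$ be symmetric, and assume:*

*(A) $H$ is positive semidefinite on $\mathcal S:=\{d\mid Ad=0,\ \Lambda d\in\operatorname{ran}X\}$ and positive definite on $\hat{\mathcal S}:=\{d\mid Ad=0,\ \Lambda d=0\}$.*

*(B) $AX$ has full row rank.*

*Then the matrix $W$ in (4) is nonsingular for every $V$ satisfying (2).*

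**Proof.** Let $W(d,\eta,\ell)=0$ and put $u:=d-\ell$. Then

$$Hd=A^T\eta+\ell,\qquad Ad=0,\qquad d=Vu,\qquad \ell=-(I-V)u .$$

Using (2), we obtain

$$\Lambda d+X\ell=0,\qquad d^THd=d^T\ell=-u^TV(I-V)u. \tag{5}$$

The first relation shows that $d\in\mathcal S$, so $d^THd\ge0$. Since $V(I-V)\succeq0$, the second forces $d^THd=0$ and $V(I-V)u=0$. The latter says that $Vd=d$, whence

$$\Lambda d=\Lambda Vd=X(I-V)d=0 .$$

Thus $d\in\hat{\mathcal S}$, and (A) gives $d=0$. Now $\ell=-A^T\eta$ and $X\ell=0$, so $XA^T\eta=0$. By (B), $\eta=0$, and then $\ell=0$. $\square$

From now on, fix a KKT point $z^*=(x^*,\mu^*,\lambda^*)$ and set

$$H:=\nabla^2f(x^*),\qquad X:=\operatorname{Arw}(x^*),\qquad \Lambda:=\operatorname{Arw}(\lambda^*).$$

By (1), these $X$ and $\Lambda$ are the matrices of Lemma 2.1 at $s=x^*-\lambda^*$. So (A) and (B) already imply that all elements of $\partial M(z^*)$ are nonsingular. The notation that follows serves to state the hypotheses of [10] and compare them with (A) and (B).

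An interior point of $\mathcal K_i$ is not orthogonal to any nonzero member of $\mathcal K_i$. Hence each block index lies in exactly one of six sets:

- $J_I$, if $x_i^*$ is interior and $\lambda_i^*=0$;
- $J_0$, if $x_i^*=0$ and $\lambda_i^*$ is interior;
- $J_B$, if both are nonzero boundary points;
- $J_{B0}$, if $x_i^*$ is a nonzero boundary point and $\lambda_i^*=0$;
- $J_{0B}$, if $x_i^*=0$ and $\lambda_i^*$ is a nonzero boundary point;
- $J_{00}$, if both vanish.

For $i\in J_B\cup J_{B0}\cup J_{0B}$ there is a unique unit vector $w_i$ with

$$x_i^*=x_{i0}^*\,(1,w_i),\qquad \lambda_i^*=\lambda_{i0}^*\,(1,-w_i).$$

For $i\in J_B$, this is the equality case of the Cauchy–Schwarz inequality. For $i\in J_{00}$, the unit vector $w_i$ is arbitrary. Put $q_i:=(-1,w_i)/\sqrt2$ and $q_i':=(1,w_i)/\sqrt2$, and complete them to an orthogonal matrix $Q_i=(q_i,\hat Q_i,q_i')$.

A *partitioning* consists of disjoint decompositions

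$$J_{B0}=J_{B0}^1\cup J_{B0}^2,\qquad J_{0B}=J_{0B}^1\cup J_{0B}^2,\qquad J_{00}=J_{00}^1\cup\dots\cup J_{00}^5,$$

where blocks of $J_{00}$ with $n_i=1$ go into $J_{00}^1$ or $J_{00}^2$. It determines subspaces $R=\prod_iR_i$ and $\hat R=\prod_i\hat R_i$ as follows.

| $i$ belongs to | $R_i$ | $\hat R_i$ |
|---|---|---|
| $J_I\cup J_{B0}^1\cup J_{00}^1$ | $\mathbb R^{n_i}$ | $\mathbb R^{n_i}$ |
| $J_0\cup J_{0B}^1\cup J_{00}^2$ | $\{0\}$ | $\{0\}$ |
| $J_B\cup J_{00}^3$ | $q_i^\perp$ | $\mathbb Rq_i'$ |
| $J_{B0}^2\cup J_{00}^4$ | $q_i^\perp$ | $q_i^\perp$ |
| $J_{0B}^2\cup J_{00}^5$ | $\mathbb Rq_i'$ | $\mathbb Rq_i'$ |

The hypotheses of [10, Theorem 3.7] are that, for every partitioning,

(a) $H$ is positive semidefinite on $\ker A\cap R$ and positive definite on $\ker A\cap\hat R$;

(b) $AR=\mathbb R^m$.

In [10], the subspaces in (a) are written as equations in the columns of the $Q_i$. Condition (b) is written there as linear independence of the rows of $A$ times a basis matrix of $R$.

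**Lemma 3.3** *Condition (a) holds for every partitioning if and only if (A) holds. Condition (b) holds for every partitioning if and only if (B) holds.*

**Proof.** The arrow matrix of an interior point is positive definite. For $i\in J_B\cup J_{B0}\cup J_{0B}$, multiplying the columns of $Q_i$ by the blocks $X_i$ and $\Lambda_i$ shows that

$$X_i=x_{i0}^*\,Q_i\operatorname{diag}(0,1,\dots,1,2)\,Q_i^T,\qquad \Lambda_i=\lambda_{i0}^*\,Q_i\operatorname{diag}(2,1,\dots,1,0)\,Q_i^T. \tag{6}$$

With $U:=\{d\mid\Lambda d\in\operatorname{ran}X\}=\prod_iU_i$, we read off:

| | $J_I$ | $J_0$ | $J_B$ | $J_{B0}$ | $J_{0B}$ | $J_{00}$ |
|---|---|---|---|---|---|---|
| $\operatorname{ran}X_i$ | $\mathbb R^{n_i}$ | $\{0\}$ | $q_i^\perp$ | $q_i^\perp$ | $\{0\}$ | $\{0\}$ |
| $U_i$ | $\mathbb R^{n_i}$ | $\{0\}$ | $q_i^\perp$ | $\mathbb R^{n_i}$ | $\mathbb Rq_i'$ | $\mathbb R^{n_i}$ |
| $\ker\Lambda_i$ | $\mathbb R^{n_i}$ | $\{0\}$ | $\mathbb Rq_i'$ | $\mathbb R^{n_i}$ | $\mathbb Rq_i'$ | $\mathbb R^{n_i}$ |

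The choice $J_{B0}^1=J_{B0}$, $J_{0B}^2=J_{0B}$, $J_{00}^1=J_{00}$ gives $R=U$ and $\hat R=\ker\Lambda$, and turns (a) into (A). The choice $J_{B0}^2=J_{B0}$, $J_{0B}^1=J_{0B}$, $J_{00}^2=J_{00}$ gives $R=\operatorname{ran}X$, and turns (b) into (B).

Conversely, every partitioning satisfies $\operatorname{ran}X\subseteq R\subseteq U$ and $\hat R\subseteq\ker\Lambda$. So (A) implies (a), and (B) implies (b). $\square$

The next two theorems contain Theorems 3.7 and 3.8 of [10]. Neither assumes strict complementarity.

**Theorem 3.4** *Let $z^*$ be a KKT point at which (a) and (b) hold for every partitioning or, equivalently, at which (A) and (B) hold. Then every element of $\partial M(z^*)$, and in particular of $\partial_BM(z^*)$, is nonsingular.*

**Proof.** Each element has the form (4), and its $V$ satisfies (2) by Lemma 2.1. Apply Proposition 3.2. $\square$

**Theorem 3.5** *Under the assumptions of Theorem 3.4, the iteration (3) is well defined for every $z^0$ sufficiently close to $z^*$ and converges superlinearly to $z^*$, for any choice of the matrices $W_k$. The convergence is quadratic if $\nabla^2f$ is locally Lipschitz continuous.*

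**Proof.** We follow the standard argument of [15, 16]. There is a constant $\kappa$ such that all $W\in\partial M(z)$ with $z$ near $z^*$ are invertible and satisfy $\|W^{-1}\|\le\kappa$. Otherwise there would be points $z^j\to z^*$ and matrices $W_j\in\partial M(z^j)$ whose smallest singular values tend to zero. The conditions (2) bound $V$ and are closed in $(s,V)$. A subsequence of $W_j$ would therefore converge to a singular matrix of the form (4), with $V$ satisfying (2) at $x^*-\lambda^*$. This contradicts Proposition 3.2.

For $z^k$ near $z^*$, it follows that

$$\|z^{k+1}-z^*\|\le\kappa\,\|M(z^k)-W_k(z^k-z^*)\| .$$

By Theorem 3.1, the right-hand side is at most $\frac12\|z^k-z^*\|$ on a small ball around $z^*$. Hence the iterates stay in that ball and converge, and Theorem 3.1 gives both rates. $\square$

This completes the proof of the main theorem. We add that the same identity handles the strong second-order sufficient condition of [3], which allows negative curvature of $f$ to be offset by the curvature of the cone. The resulting nonsingularity statement is known [19].

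Let $X^\dagger$ be the Moore–Penrose inverse of $X$. By (6), the blocks of $X^\dagger\Lambda$ are $(\lambda_{i0}^*/x_{i0}^*)\hat Q_i\hat Q_i^T$ for $i\in J_B$. The other blocks are zero, since there $X_i=0$ or $\Lambda_i=0$. The condition is

(A′) $\quad d^T(H+X^\dagger\Lambda)d>0$ for all nonzero $d\in\mathcal S$.

It is implied by (A). Indeed, $X^\dagger\Lambda\succeq0$, and if $d\in\mathcal S$ satisfies $X^\dagger\Lambda d=0$, then $\Lambda d=XX^\dagger\Lambda d=0$, so $d\in\hat{\mathcal S}$.

**Theorem 3.6** *The conclusions of Theorems 3.4 and 3.5 hold at every KKT point satisfying (A′) and (B).*

**Proof.** Only the step $d=0$ in Proposition 3.2 needs a new argument; the relations (5) and $d\in\mathcal S$ did not use (A). By (2), $X=(X+\Lambda)V$. As these matrices are symmetric, $V$ commutes with $X+\Lambda$, hence with $X$, and hence with the orthogonal projector $\Pi:=X^\dagger X$. Therefore (5) gives

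$$d^TX^\dagger\Lambda d=-d^T\Pi\ell=u^T\Pi V(I-V)u\le u^TV(I-V)u=-d^THd,$$

and (A′) yields $d=0$. $\square$

## 4 Linear Second-Order Cone Programs

Now let $f(x)=c^Tx$, so that $H=0$. The hypotheses of [10, Theorem 4.3] are that, for every partitioning, (b) holds and $A$ times a basis matrix of $\hat R$ has linearly independent columns. The latter means $\ker A\cap\hat R=\{0\}$, which is exactly (a) for $H=0$. No separate argument is therefore needed, and the following statement contains Theorems 4.3 and 4.4 of [10].

**Theorem 4.1** *Let $z^*$ be a KKT point of the linear SOCP, not necessarily strictly complementary. Suppose that $\ker A\cap\hat R=\{0\}$ and $AR=\mathbb R^m$ for every partitioning or, equivalently, that*

$$\begin{pmatrix}A\\ \Lambda\end{pmatrix}\ \text{has full column rank}\qquad\text{and}\qquad AX\ \text{has full row rank}.$$

*Then all elements of $\partial M(z^*)$ are nonsingular, and the iteration (3) converges locally quadratically to $z^*$.*

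**Proof.** For $H=0$, condition (A) says that $\ker A\cap\ker\Lambda=\{0\}$. The equivalence is thus Lemma 3.3. The conclusions follow from Theorems 3.4 and 3.5, since $\nabla^2f=0$ is Lipschitz continuous. $\square$

## 5 Final Remarks

Under conditions (A) and (B), the nonsingularity theorem rests on Lemma 2.1 and Proposition 3.2 alone. These require no formula for the projection, no description of its differentiability set or B-subdifferential, and no classification of the blocks. The classification enters the proof only in translating the hypotheses of [10], and the formula for the projection enters only in the estimate of Lemma 2.2. As in [10], all results are local and concern linear equality constraints.
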